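\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bPhi}{\bar\Phi}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inter}{int}

\title{\textbf{Probability-flow basins and optimal transport:\\ a classification for atomic data}}
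\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the finitely supported data laws whose probability-flow ODE basins are the cells of quadratic optimal transport. Bozorgnia recently settled the case of three equally weighted atoms; here the dimension and the number, positions and weights of the atoms are arbitrary. Call a law a \emph{Coxeter product} if it is an orthogonal product of one-dimensional laws and of the uniform law on an orbit of a finite reflection group. There are three results. First, the basins of a Coxeter product are optimal-transport cells at every noise level, while for any other law, outside a finite set of levels, not one basin is even a polyhedron. Second, if the atoms are in convex position or their convex hull is a simplex, a polyhedral basin at one vertex and one noise level already forces a Coxeter product. Third, for any two atomic classes and any noise level, the ODE interface is a hyperplane exactly when the classes are separated by a mirror of the law or by a threshold on an independent coordinate.
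\end{abstract}
\medskip
\noindent\textbf{Keywords:} probability-flow ODE; semi-discrete optimal transport; power diagrams; reflection groups; rigidity.

\noindent\textbf{MSC 2020:} 49Q22, 60J60, 20F55, 34E05.

\section{Introduction}\label{sec:intro}

The deterministic sampler of a diffusion model \cite{Song2021} carries the noised density $p_t$ back to the data law $p_0$ along the \emph{probability-flow ODE}. When $p_0$ has finitely many atoms and the score is exact, almost every trajectory ends at an atom. The sampler therefore divides $\R^d$ into \emph{basins}, and each basin has the mass of its atom. Quadratic optimal transport from $p_t$ to $p_0$ gives a second partition with these masses. Its cells are convex polyhedra, those of a power diagram \cite{AHA1998}.

If the two partitions agree, the output of the sampler can be read off by comparing finitely many affine functions, with no integration. Bozorgnia \cite[Theorem~3.4]{Bozorgnia2026} proved that for three non-collinear atoms of equal weight, at any given $t>0$, this happens precisely for the equilateral triangle. That proof follows the signs of three explicit log-odds. We take up the question for all finitely supported laws.

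\emph{Related work.} Kim and Milman \cite{KimMilman2012} asked whether the heat-flow map differs from the Brenier map, and Khrulkov et al.\ \cite{Khrulkov2022} found the two numerically close. They coincide on the line; counterexamples in higher dimension are given in \cite{Tanana2017,LS2022}. For atomic targets, Pierret et al.\ \cite{Pierret2026} showed that an equilateral triangle with its centre has a non-convex flow-matching cell. In the positive direction, H\"oppe et al.\ \cite{Hoppe2026} observed that data of equal norm which are symmetric in the bisectors of all Voronoi neighbours have their Voronoi cones as basins, and two atoms of any weights are treated in \cite[Proposition~4.4]{Bozorgnia2026}. Han and Lee \cite{HanLee2026} computed, under an assumed exchange of limits, the first-order displacement of an interface when one vertex of a square is moved. These works concern particular configurations or sufficient conditions. Our main task is necessity for arbitrary configurations.

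\emph{The wall viewpoint.} Given two atoms, keep only the atoms on the line through them. The flow of this one-dimensional law has a separatrix between the two, which defines a moving hyperplane orthogonal to the line. We call it a \emph{wall} if it is invariant under the full flow as well. We show that a flat interface must be a wall, in two asymptotic regimes, and that a wall must come from a mirror symmetry or from an independent coordinate. The reflections so obtained spread the information from one atom to the others.

\emph{Main results.} A \emph{Coxeter product} is an orthogonal product of one-dimensional laws, with arbitrary atoms and weights, and of the uniform law on one orbit of a finite reflection group (Definition~\ref{def:cox}). For every finitely supported $p_0$ we prove the following.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \emph{Classification.} If $p_0$ is a Coxeter product, the ODE partition is optimal for all $t>0$. If it is not, then for all but finitely many $t$ no basin agrees almost everywhere with a polyhedron (Theorem~\ref{thm:main}).
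\item \emph{One basin at one noise level.} Suppose that the basin of one vertex of the convex hull is polyhedral at one $t>0$. Then, once its one-dimensional factors are removed, the law has a reflection symmetry group that is transitive on the vertices. If the atoms are in convex position, or the hull is a simplex, $p_0$ is a Coxeter product (Theorem~\ref{thm:one}). In particular, $n\ge3$ affinely independent atoms give an optimal partition exactly when they form a regular simplex with equal weights (Corollary~\ref{cor:small}). The criterion of \cite{Bozorgnia2026} is the case $n=3$ with equal weights assumed.
\item \emph{Linear decision boundaries.} For any division of the atoms into two classes and any $t>0$, we characterize the laws whose ODE interface is a hyperplane (Theorem~\ref{thm:classes}).
\end{enumerate}
We do not know whether the finite exceptional set in (i) is always empty; Remark~\ref{rem:limits} describes the case that is left.

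Section~\ref{sec:setting} sets up the flow and its basins. Section~\ref{sec:walls} classifies walls, and Section~\ref{sec:interfaces} shows that flat interfaces are walls; these two sections hold the new analysis. The theorems are deduced in Section~\ref{sec:OT}. Lemma~\ref{lem:basins} and Proposition~\ref{prop:suff} adapt known arguments and are included for completeness.

\section{Setting and problem formulation}\label{sec:setting}

\paragraph{Notation.} We write $\varphi$ and $\Phi$ for the density and distribution function of $N(0,1)$, and $\bPhi:=1-\Phi$. A \emph{polyhedron} is a finite intersection of closed half-spaces, and a set is \emph{polyhedral} if it differs from a polyhedron by a Lebesgue-null set. Reflections are orthogonal reflections in affine hyperplanes. The \emph{diametral ball} of a segment is the ball having that segment as a diameter. Positive constants $c,C$ may change from line to line; they do not depend on the large parameters $s$ and $R$.

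\subsection{Forward process and rescaled flow}

Throughout, $d\ge2$ and
\[
p_0=\sum_{k=1}^nw_k\delta_{x_k},\qquad P:=\conv\{x_1,\dots,x_n\},\qquad \Delta:=\min_{k\ne l}|x_k-x_l|>0,
\]
with $n\ge2$ and positive weights of sum one. If $P$ is a segment, it counts as its own edge. As in \cite{Bozorgnia2026}, $p_t$ is the density of $e^{-t}X_0+\sigma_tZ$, where $X_0\sim p_0$, $Z$ is an independent standard Gaussian vector and $\sigma_t^2=1-e^{-2t}$. The noise level is $h_t:=e^t\sigma_t$. The probability-flow ODE is $\dd x/\dd t=-x-\nabla\log p_t(x)$, solved towards $t=0$, and $B^{\rm ODE}_k(t)$ is the set of states at time $t$ whose trajectory tends to $x_k$.

We use the variables $s:=1/h_t$ and $u:=x/\sigma_t$; a similar rescaling appears in \cite{HanLee2026}. Let $m$ be the posterior mean of $X_0$. From $\nabla\log p_t=(e^{-t}m-x)/\sigma_t^2$ we get $\dd u/\dd t=-e^{-t}\sigma_t^{-3}m$, while $\dd s/\dd t=-e^{-t}\sigma_t^{-3}$. The ODE thus becomes
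\begin{equation}\label{eq:flow}
u'=m(u,s):=\sum_kq_k(u,s)\,x_k,\qquad
q_k(u,s):=\frac{w_k\,e^{s\,u\cdot x_k-s^2|x_k|^2/2}}{\sum_lw_l\,e^{s\,u\cdot x_l-s^2|x_l|^2/2}},
\end{equation}
and generation means $s\to\infty$. The field $m$ is bounded and real-analytic on $\R^d\times\R$. Hence trajectories exist and are analytic for all $s\in\R$, and the flow maps are analytic diffeomorphisms. They transport the laws $\rho_s$ of $sX_0+Z$ to one another. Moreover $D_um=s\Cov_q(X_0)$ is positive semidefinite for $s\ge0$, so
\begin{equation}\label{eq:expand}
|u(s)-\tilde u(s)|\ \text{ is non-decreasing on }[0,\infty)\text{ for any two trajectories }u,\tilde u.
\end{equation}
Translating the atoms by a vector $y$ replaces $u$ by $u+sy$, and orthogonal maps commute with the construction. We may therefore choose Euclidean coordinates freely.

\subsection{Data models}

\begin{definition}\label{def:cox}
The law $p_0$ \emph{splits} along a unit vector $e$ if $e\cdot X_0$ is non-constant and independent of the projection of $X_0$ onto $e^\perp$. It is a \emph{Coxeter product} if, for some orthogonal decomposition $\R^d=\R e_1\oplus\dots\oplus\R e_\ell\oplus V$ with $\ell\ge0$,
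\begin{equation}\label{eq:product}
p_0=\lambda_1\otimes\dots\otimes\lambda_\ell\otimes\nu,
\end{equation}
where the $\lambda_k$ are laws on the lines $\R e_k$ and $\nu$ is uniform on one orbit of a finite group generated by reflections of $V$. The group may be trivial, in which case $\nu$ is a point mass.
\end{definition}

Examples are the uniform laws on the vertices of regular polytopes and of permutohedra. The planar Coxeter products are the collinear laws, the product laws on rectangular grids, and the uniform laws on the vertices of a regular polygon or of an equiangular polygon with two alternating side lengths.

\begin{definition}\label{def:shallow}
The law $p_0$ is \emph{shallow} if every atom is a vertex of $P$ or lies in the open diametral ball of an edge of $P$.
\end{definition}

Atoms in convex position are shallow; this covers atoms on a sphere and affinely independent atoms. The law is also shallow whenever $P$ is a simplex. Indeed, if a convex combination $x=\sum_k\theta_kv_k$ of the vertices is not a vertex, expanding $|\sum_k\theta_k(v_k-x)|^2=0$ shows that $(v_k-x)\cdot(v_l-x)<0$ for some $k\neq l$. These two cases include all laws with $n\le4$.

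\subsection{Basins and capture}

Let $B_i(s)$ be the set of values at time $s>0$ of the trajectories with $u(\tau)/\tau\to x_i$ as $\tau\to\infty$, so that $B_i^{\rm ODE}(t)=\sigma_tB_i(1/h_t)$. Put
\[
b_{ik}(u,s):=(x_i-x_k)\cdot\Big(u-\frac s2(x_i+x_k)\Big),\qquad\text{so that}\qquad \frac{q_k}{q_i}=\frac{w_k}{w_i}\,e^{-sb_{ik}}.
\]
Capture statements close to (a) below are in \cite{Baptista2025,Pierret2026}, and the mass identity in (b) is \cite[Proposition~3.3]{Bozorgnia2026}.

\begin{lemma}\label{lem:basins}
There is $\Lambda>0$ such that the following hold for all $s>0$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $B_i(s)$ contains $\mathcal T_i(s):=\{u:\ s\,b_{ik}(u,s)>\Lambda\text{ for all }k\ne i\}$.
\item $B_i(s)$ is open and $\rho_s(B_i(s))=w_i$.
\item Let $B$ be a nonempty union of basins at time $s$ that differs from a polyhedron $L$ by a null set. Then $L=\overline B$, $B\subset\inter L$, and the other basins do not meet $L$. In particular, $\partial L$ meets no basin.
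\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $\Lambda$ so that $|m-x_i|\le\Delta/4$ on $\mathcal T_i(s)$ for all $i$ and $s$. While a trajectory is in this set,
\[
\tfrac{\dd}{\dd s}b_{ik}=(x_i-x_k)\cdot(m-x_i)+\tfrac12|x_i-x_k|^2\ge\tfrac14\Delta^2 .
\]
So it never leaves, and $sb_{ik}\to\infty$. Thus $u'\to x_i$ and $u/s\to x_i$.

(b) Conversely, a trajectory with $u/s\to x_i$ eventually enters the open set $\mathcal T_i(s)$, so the basin is open. Its mass does not depend on $s$ and is at least $w_i\Prob(sx_i+Z\in\mathcal T_i(s))$, which tends to $w_i$. The basins are disjoint, so equality holds.

(c) The open sets $B\setminus L$ and $\inter L\setminus\overline B$ are null, hence empty. Thus $B\subset\inter L$, and $L$, being the closure of its interior, equals $\overline B$. The other basins are open and disjoint from $B$, hence from $\overline B$.
\end{proof}

\subsection{Problem formulation}

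The ODE partition is \emph{optimal at time $t$} if the map sending each $B_k^{\rm ODE}(t)$ to $x_k$ is the quadratic-cost optimal map from $p_t$ to $p_0$. By Brenier's theorem \cite{Brenier1991}, this means that it is almost everywhere the gradient of a convex function, a property unaffected by the dilation $u=x/\sigma_t$.

\begin{problem}\label{pb:main}
Find all $p_0$ whose ODE partition is optimal. More generally, find all $p_0$ that have a polyhedral basin.
\end{problem}

\begin{remark}\label{rem:convex}
If every two basins can be separated by a hyperplane, then all basins are polyhedral: the $n-1$ half-spaces containing $B_i$ intersect in a polyhedron that misses the other basins, and the basins fill $\R^d$ up to a null set. This applies when the partition is optimal. It also applies under the weaker assumptions that the endpoint map is monotone or that all basins are convex, so our necessity results cover these properties too.
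\end{remark}

\section{Exact structure: walls are mirrors or factors}\label{sec:walls}

In this section and the next we fix two atoms $x_i,x_j$ with no atom strictly between them. We choose coordinates $u=(a,z)\in\R\times\R^{d-1}$ in which
\[
x_i=(-r,0),\qquad x_j=(r,0),\qquad x_k=(\alpha_k,\xi_k),\qquad r>0.
\]
The \emph{fibres} of $p_0$ are the measures $\mu_\xi:=\sum_{k:\,\xi_k=\xi}w_k\delta_{\alpha_k}$ on $\R$, and $\Xi$ is the set of nonzero $\xi_k$. The fibre $\mu_0$ charges $\pm r$ but not $(-r,r)$. Its \emph{separatrix} is the unique solution $a_0(s)$ of
\begin{equation}\label{eq:sep}
\int\Phi(a_0(s)-s\alpha)\,\mu_0(\dd\alpha)=\mu_0\big((-\infty,0)\big).
\end{equation}
It is analytic on $\R$ by the implicit function theorem. The flux of a fibre across it is
\[
J_\xi(s):=\int\big(\alpha-a_0'(s)\big)\,\varphi(a_0(s)-s\alpha)\,\mu_\xi(\dd\alpha)=-\frac{\dd}{\dd s}\int\Phi(a_0(s)-s\alpha)\,\mu_\xi(\dd\alpha).
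\]
By \eqref{eq:sep}, $J_0\equiv0$. This says that $a_0$ solves the one-dimensional flow \eqref{eq:flow} of $\mu_0$; in particular $a_0'$ is bounded. Let $m_1$ be the first component of $m$. Grouping the atoms by fibre gives
\begin{equation}\label{eq:f}
f(z,s):=m_1(a_0(s),z,s)-a_0'(s)=\omega(z,s)\sum_{\xi\in\Xi}g_\xi(s)\,e^{s\,z\cdot\xi},\qquad
g_\xi(s):=\frac{e^{-s^2|\xi|^2/2}J_\xi(s)}{\int\varphi(a_0-s\alpha)\,\mu_0(\dd\alpha)},
\end{equation}
where $\omega(z,s):=\sum_{k:\,\xi_k=0}q_k(a_0(s),z,s)$.

\begin{definition}
We call $x_i,x_j$ a \emph{wall pair} if $J_\xi\equiv0$ for all $\xi\in\Xi$. By \eqref{eq:f}, the flow then carries the hyperplanes $\{a=a_0(s)\}$ to one another.
\end{definition}

The next lemma says that an asymmetric atomic law on the line is determined by a single separatrix.

\begin{lemma}\label{lem:1d}
The function $\theta(s):=s\,a_0(s)$ is bounded on $(0,\infty)$. Let $\mathcal V$ be the space of finitely supported signed measures $\mu$ on $\R$ for which $\int\Phi(a_0(s)-s\alpha)\,\mu(\dd\alpha)$ is independent of $s$.
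\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\mu_0$ is even, then $a_0\equiv0$ and $\mathcal V$ consists of the even measures.
\item Otherwise $\mathcal V=\R\mu_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the elementary facts that $(\varphi/\bPhi)(x)\ge x$ on $\R$, that $(\varphi/\bPhi)(x)=x+x^{-1}+O(x^{-3})$ as $x\to\infty$, and that
\begin{equation}\label{eq:hazard}
\log\frac{\bPhi(sb-a)}{\bPhi(sb+a)}=\int_{-a}^a\frac{\varphi}{\bPhi}(sb+x)\dd x .
\end{equation}
Equation \eqref{eq:sep} can be rewritten as the case $\mu=\mu_0$ of
\begin{equation}\label{eq:balance}
\mu\{0\}\big(\Phi(a_0)-\tfrac12\big)+\sum_{\alpha>0}\Big[\mu\{\alpha\}\,\bPhi(s\alpha-a_0)-\mu\{-\alpha\}\,\bPhi(s\alpha+a_0)\Big]=0 .
\end{equation}
It gives $w_j\bPhi(sr-a_0)\le\bPhi(sr+a_0)$. Where $a_0\ge0$, \eqref{eq:hazard} then yields $2r\theta\le\log(1/w_j)$. Symmetrically $-2r\theta\le\log(1/w_i)$, so $\theta$ is bounded. In particular $a_0\to0$, and letting $s\to\infty$ to identify the constant shows that \eqref{eq:balance} characterizes $\mathcal V$. An equivalent form is
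\begin{equation}\label{eq:balance2}
\sum_{\alpha>0}\big(\mu\{\alpha\}-\mu\{-\alpha\}\big)\bPhi(s\alpha)+\sum_{\alpha\in\R}\mu\{\alpha\}\int_0^{a_0}\varphi(x-s\alpha)\dd x=0 .
\end{equation}
The functions $\bPhi(s\alpha)$, $\alpha>0$, decay at different rates and so are linearly independent. This proves (a), and shows that $a_0\not\equiv0$ if $\mu_0$ is not even.

For (b), let $0\ne\mu\in\mathcal V$ and $b:=\min\{|\alpha|:\mu\{\alpha\}\ne0\}$. We claim that $b=r$ and $\mu\{r\}\ne0$. Then $\mu\mapsto\mu\{r\}$ is injective on $\mathcal V$, which proves (b). All expansions below are for $s\to\infty$.

Suppose that $b>0$. Since $\theta$ is bounded, dividing \eqref{eq:balance} by $\bPhi(sb+a_0)$ and using \eqref{eq:hazard} gives
\[
\mu\{b\}\exp\Big[2b\,\theta\,\big(1+b^{-2}s^{-2}+O(s^{-4})\big)\Big]=\mu\{-b\}+O(e^{-cs^2}).
\]
So $\mu\{b\}$ and $\mu\{-b\}$ are both nonzero and of the same sign, and
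\begin{equation}\label{eq:theta}
\theta(s)=\theta_*\big(1-b^{-2}s^{-2}+O(s^{-4})\big)+O(e^{-cs^2}),\qquad \theta_*=\frac1{2b}\log\frac{\mu\{-b\}}{\mu\{b\}} .
\end{equation}
This applies in particular to $\mu_0$, with $b=r$. Thus $\theta_*=\lim\theta$ exists and does not depend on $\mu$. It remains to show that $b=r$ for every $\mu$.

\emph{Case $\theta_*\ne0$.} If $b=0$, then \eqref{eq:balance} gives $a_0=O(e^{-cs^2})$, which is false. So $b>0$, and comparing the coefficients of $s^{-2}$ in \eqref{eq:theta} for $\mu$ and $\mu_0$ gives $b=r$.

\emph{Case $\theta_*=0$.} Now \eqref{eq:theta} for $\mu_0$ gives $a_0=O(e^{-cs^2})$. Also $\mu\{b\}=\mu\{-b\}\neq0$, whether or not $b=0$. The second sum in \eqref{eq:balance2} is therefore $\mu(\{b,-b\})\,a_0\,\varphi(sb)\,(1+O(e^{-cs^2}))$. If $\mu$ were even, $a_0$ would vanish for large $s$, hence identically. So there is a least $b_1>b$ with $\mu\{b_1\}\ne\mu\{-b_1\}$, and $a_0$ is a nonzero constant times $\bPhi(sb_1)\varphi(sb)^{-1}(1+O(e^{-cs^2}))$. Consequently
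\[
\log|\theta(s)|=-\tfrac12(b_1^2-b^2)\,s^2+\text{const}-b_1^{-2}s^{-2}+O(s^{-4}).
\]
The left side does not depend on $\mu$, and the expansion determines $b_1$ and $b$. Comparison with $\mu_0$ gives $b=r$.
\end{proof}

\begin{proposition}[Classification of walls]\label{prop:wall}
The atoms $x_i,x_j$ form a wall pair if and only if at least one of the following holds:
\begin{enumerate}[leftmargin=2.6em]
\item[\textup{(M)}] the reflection exchanging $x_i$ and $x_j$ preserves $p_0$;
\item[\textup{(S)}] $p_0$ splits along the direction of $x_j-x_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
The pair is a wall pair exactly when all fibres belong to $\mathcal V$. Condition (M) says that all fibres are even, and (S) says that they are all proportional to $\mu_0$. Apply Lemma~\ref{lem:1d}.
\end{proof}

\section{Interfaces}\label{sec:interfaces}

We now show that a nonzero flux bends the interface between the two basins. For an edge of $P$ the bending is detected far from the data, at any fixed noise level. For a pair with an empty diametral ball it is detected at small noise.

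\subsection{Deviation from the separatrix}

Fix $M$ larger than both $\Lambda/(2r)$ and $\sup_{s>0}|\theta(s)|$, and call $\{|a|<M/s\}$ the \emph{strip}. Set
\[
E_k(z,s):=\exp\Big(s\,z\cdot\xi_k-\tfrac12s^2(|x_k|^2-r^2)\Big),\qquad\text{so that}\qquad e^{-sb_{ik}}=e^{sa(\alpha_k+r)}E_k,\quad e^{-sb_{jk}}=e^{sa(\alpha_k-r)}E_k .
\]
Since $sa$ is bounded on the strip and $a_0'$ is bounded, we have there
\begin{equation}\label{eq:E}
cE_k\le \frac{q_k}{q_i}\le CE_k,\qquad |g_\xi(s)|\,e^{s\,z\cdot\xi}\le C\sum_{k:\,\xi_k=\xi}E_k(z,s).
\end{equation}

\begin{lemma}\label{lem:strip}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item There is $\varepsilon_0\in(0,1)$ such that, whenever $E_k(z,s)\le\varepsilon_0$ for all $k\ne i,j$, we have $(-M/s,z)\in B_i(s)$ and $(M/s,z)\in B_j(s)$.
\item For a trajectory $(a(s),z(s))$, put $\delta:=a-a_0$ and $\kappa(s):=\int_0^1\partial_am_1(a_0+\lambda\delta,z,s)\dd\lambda$. Then $0\le\kappa(s)\le Cs$ and, for $0<s\le T$,
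\begin{equation}\label{eq:dev}
\delta(s)=G(s,T)\,\delta(T)-\int_s^TG(s,\tau)\,f(z(\tau),\tau)\dd\tau,\qquad G(s,\tau):=\exp\Big(-\int_s^\tau\kappa\Big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At $(-M/s,z)$ we have $sb_{ij}=2rM>\Lambda$, and $sb_{ik}\ge-\log\varepsilon_0-C$ for $k\neq i,j$. For small $\varepsilon_0$ the point lies in $\mathcal T_i(s)$. The other side is symmetric. (b) The bounds follow from $\partial_am_1=s\Var_q(\alpha)$. By \eqref{eq:f}, $\delta'=\kappa\delta+f$, and \eqref{eq:dev} is the variation-of-constants formula.
\end{proof}

The integral in \eqref{eq:dev} is of Melnikov type \cite{Melnikov1963}. Its linearization about a square is the response integral of \cite{HanLee2026}. Here the identity is exact, and no perturbation of the data is involved.

\subsection{Edges of the convex hull: one noise level}

\begin{proposition}\label{prop:edge}
Let $x_i,x_j$ be consecutive atoms on an edge of $P$, and let $s_0>0$. Suppose that some union of basins at time $s_0$, containing $B_i(s_0)$ but not $B_j(s_0)$, differs from a polyhedron $L$ by a null set. Then $L$ has a facet in the hyperplane $\{a=a_0(s_0)\}$, and $x_i,x_j$ form a wall pair.
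\end{proposition}

\begin{proof}
Because the edge is a face of $P$, the open cone $N:=\{v\in\R^{d-1}:v\cdot\xi<0\text{ for all }\xi\in\Xi\}$ is nonempty. Fix $v\in N$, write $\beta_\xi:=-v\cdot\xi>0$ and $a_*:=a_0(s_0)$, and let $R\to\infty$ with $T:=R^{2/3}$.

\emph{Step 1: distant trajectories.} Start a trajectory at time $s_0$ from $(a,Rv)$, with $a$ fixed. As $m$ is bounded, $|a(s)|+|z(s)-Rv|\le Cs$ for $s\ge s_0$. If $\xi_k\ne0$, both $E_k$ and $q_k/q_i$ are therefore at most $\exp(-\beta_{\xi_k}Rs+Cs^2)$, which is $O(e^{-cR})$ on $[s_0,T]$. Hence
\begin{equation}\label{eq:far}
z(s)=Rv+O(e^{-cR}),\qquad \omega(z(s),s)=1+O(e^{-cR})\qquad\text{uniformly on }[s_0,T].
\end{equation}
By Gronwall's inequality, $a(s)$ converges uniformly on bounded intervals to the solution of the one-dimensional flow of $\mu_0$ with the same initial value. If $\xi_k=0$ and $k\ne i,j$, then $|x_k|>r$. So there is $S\ge s_0$, independent of $R$, such that these atoms satisfy $E_k\le\varepsilon_0$ for $s\ge S$. By Lemma~\ref{lem:strip}(a), for large $R$ the trajectory is in the basin of $x_i$ if it meets the left side of the strip during $[S,T]$, and in that of $x_j$ if it meets the right side.

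\emph{Step 2: the facet.} For small $\eta>0$, the one-dimensional solutions starting from $a_*-\eta$ and $a_*+\eta$ are in the strip at time $S$. By \eqref{eq:expand} they remain at distance at least $\eta$ from $a_0(s)$, to its left and to its right. So at a fixed later time they lie strictly beyond the corresponding sides of the strip. By Step~1, for large $R$,
\[
(a_*-\eta,Rv)\in B_i(s_0)\subset L,\qquad (a_*+\eta,Rv)\in B_j(s_0)\subset\R^d\setminus L .
\]
Thus $A(R):=\max\{a:(a,Rv)\in L\}$ tends to $a_*$. Since $A$ is a minimum of finitely many affine functions, $A(R)=a_*$ for all large $R$. In particular $(a_*,Rv)\in\partial L$.

This holds for each $v\in N$, so the closed convex set $\{z:(a_*,z)\in L\}$ contains a translate of $N$. It then has $Rv$ in its interior for large $R$. A hyperplane supporting $L$ at $(a_*,Rv)$ must therefore be $\{a=a_*\}$, and it meets $L$ in a facet.

\emph{Step 3: the flux integral is very small.} For large $R$, the trajectory from $(a_*,Rv)$ is in no basin, by Lemma~\ref{lem:basins}(c). It is in the strip on $[s_0,S]$, where it is close to $a_0$, and by Step~1 it stays there until time $T$. All $E_k$ are at most $1$ along it. By \eqref{eq:E}, $q_i,q_j\ge c$ at the points $(a_0+\lambda\delta,z)$, so $\kappa(s)\ge cs$. As $\delta(s_0)=0$ and $|\delta(T)|\le2M/T$, formula \eqref{eq:dev} gives
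\begin{equation}\label{eq:small}
\sum_{\xi\in\Xi}I_\xi(R)=O\big(e^{-cR^{4/3}}\big),\qquad I_\xi(R):=\int_{s_0}^TG(s_0,s)\,\omega(z(s),s)\,g_\xi(s)\,e^{s\,z(s)\cdot\xi}\dd s .
\end{equation}

\emph{Step 4: all fluxes vanish.} Suppose $J_\xi\not\equiv0$. By analyticity $g_\xi(s)\sim\gamma\,(s-s_0)^p$ as $s\to s_0$, with $\gamma\ne0$ and an integer $p\ge0$, both depending on $\xi$. Together with \eqref{eq:E} at $z=0$, this gives, for large $R$,
\[
|g_\xi(s)|\le C(s-s_0)^pe^{C(s^2-s_0^2)}\le C(s-s_0)^pe^{\beta_\xi R(s-s_0)/2}\qquad(s_0\le s\le T).
\]
Substitute $s=s_0+\tau/R$. We have $G\le1$, and $G(s_0,s_0+\tau/R)\to1$ for fixed $\tau$. By \eqref{eq:far} and dominated convergence,
\begin{equation}\label{eq:laplace}
R^{p+1}e^{\beta_\xi s_0R}\,I_\xi(R)\longrightarrow\gamma\int_0^\infty\tau^pe^{-\beta_\xi\tau}\dd\tau\ne0 .
\end{equation}
Choose $v\in N$ so that the $\beta_\xi$ are pairwise distinct. Since $s_0>0$, among the fibres with nonzero flux the one with the least $\beta_\xi$ dominates the sum in \eqref{eq:small}. By \eqref{eq:laplace} it is not $O(e^{-cR^{4/3}})$. Hence there is no such fibre.
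\end{proof}

\subsection{Gabriel pairs: infinitely many noise levels}

Two atoms form a \emph{Gabriel pair} if the closed diametral ball of their segment contains no other atom \cite{MatulaSokal1980}. In our coordinates this means $|x_k|>r$ for all $k\ne i,j$.

To compare the functions $g_\xi$ at infinity we need to know that they do not oscillate. Wilkie \cite{Wilkie1999} proved that the ordered real field expanded by all total Pfaffian functions is o-minimal. These functions include $\exp$ and $\Phi$, since $\varphi'=-x\varphi$ and $\Phi'=\varphi$. With the monotonicity theorem \cite[Chapter~3]{vdD1998}, this gives:
\begin{enumerate}[leftmargin=2.6em]
\item[(W)] a real function on a half-line $(S,\infty)$ that is first-order definable from $+$, $\times$, $<$, $\exp$, $\Phi$ and real constants is monotone for all large $s$.
\end{enumerate}
The function $a_0$ is definable by \eqref{eq:sep}, and hence so are $a_0'$ and the $g_\xi$.

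\begin{proposition}\label{prop:gabriel}
Let $x_i,x_j$ be a Gabriel pair. If $B_i(s)$ is polyhedral for all $s$ in an infinite set $\mathcal S\subset(0,\infty)$, then $x_i,x_j$ form a wall pair.
\end{proposition}

\begin{proof}
\emph{Step 1: a patch of the interface.} Choose $S$ so that $E_k\le e^{-cs^2}\le\varepsilon_0$ for $k\ne i,j$, $|z|\le2$ and $s\ge S$. In this part of the strip $|z'|\le Ce^{-cs^2}$, and we enlarge $S$ until the integral of this bound over $[S,\infty)$ is less than $1$. Let $U:=\{|a|<M/S,\ |z|<1\}$. By Lemma~\ref{lem:strip}(a), a trajectory that is in $U$ at time $S$ and belongs to no basin stays in the strip, with $|z|\le2$, for all $s\ge S$. By the same lemma and the openness of basins, $U$ meets both $B_i(S)$ and $B_j(S)$.

Fix $s_1\in\mathcal S$. The flow image of $U$ at time $s_1$ is open and connected, so it meets the boundary of the polyhedron $\overline{B_i(s_1)}$. It therefore contains an open $(d-1)$-dimensional disc $D$ lying in a facet. The trajectories through $D$ belong to no basin. Along them
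\[
a(s)\to0,\qquad z(s)=z_\infty+O(e^{-cs^2}),
\]
uniformly over $D$. The map $z_\infty:D\to\R^{d-1}$ is continuous, and it is injective by \eqref{eq:expand}. By invariance of domain, its image $\Omega$ is open.

\emph{Step 2: the patch is flat at arbitrarily large times.} Let $D_s$ be the flow image of $D$ at time $s$. It is a connected analytic hypersurface, contained in $\partial\overline{B_i(s)}$ for $s>0$. For $s\in\mathcal S$ it lies in a finite union of hyperplanes, hence, by analyticity, in one hyperplane. If $\mathcal S$ is bounded, it has an accumulation point in $\R$. The determinant expressing the affine dependence of any $d+1$ trajectories through $D$ is analytic on $\R$ and vanishes on $\mathcal S$, so it vanishes identically, and every $D_s$ lies in a hyperplane. In either case $D_s$ lies in a hyperplane for an unbounded set of $s>0$.

\emph{Step 3: one fibre dominates.} Suppose that $\Xi':=\{\xi\in\Xi:J_\xi\not\equiv0\}$ is nonempty. By (W) and analyticity, each $g_\xi$ with $\xi\in\Xi'$ has a constant nonzero sign for large $s$, and one of them, say $g$, is eventually largest in absolute value. By (W) again, the limits
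\[
\gamma_\xi:=\lim_{s\to\infty}s^{-1}\log|g_\xi(s)/g(s)|\in[-\infty,0]\qquad(\xi\in\Xi')
\]
exist, and at least one is finite. The affine functions $z\mapsto\gamma_\xi+z\cdot\xi$ with finite $\gamma_\xi$ are distinct. So on some nonempty open set $\Omega'\subset\Omega$ one of them, with index $\zeta$, is strictly the largest. By \eqref{eq:f}, each trajectory through $D$ with $z_\infty\in\Omega'$ satisfies
\begin{equation}\label{eq:fdom}
f(z(s),s)=(1+o(1))\,g_\zeta(s)\,e^{s\,z_\infty\cdot\zeta}.
\end{equation}

Since $\delta\to0$ and $G\le1$, we may let $T\to\infty$ in \eqref{eq:dev}. By \eqref{eq:E}, $f=O(e^{-cs^2})$, and therefore $\delta=O(e^{-cs^2})$. Let $\kappa_0(s)$ be $s$ times the posterior variance for the one-dimensional law $\mu_0$ at $a_0(s)$; it is the same for all trajectories. The weights $q_k$ at $(a_0+\lambda\delta,z)$ differ from that posterior by $O(s|\delta|+e^{-cs^2})$, so $\kappa-\kappa_0=O(e^{-cs^2})$. As $g_\zeta$ has constant sign, \eqref{eq:dev} and \eqref{eq:fdom} give
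\[
\delta(s)=-(1+o(1))\int_s^\infty\exp\Big(-\int_s^\tau\kappa_0\Big)\,g_\zeta(\tau)\,e^{\tau z_\infty\cdot\zeta}\dd\tau .
\]
Thus $\delta(s)\ne0$ for large $s$, and any two such trajectories satisfy
\begin{equation}\label{eq:ratio}
\tilde\delta(s)/\delta(s)\to0\qquad\text{if }\ \tilde z_\infty\cdot\zeta<z_\infty\cdot\zeta .
\end{equation}

\emph{Step 4: contradiction.} Since $\zeta\neq0$, we can choose $d+1$ of these trajectories, indexed by $l=0,\dots,d$, such that $z^1_\infty,\dots,z^d_\infty$ are affinely independent and $z^l_\infty\cdot\zeta<z^0_\infty\cdot\zeta$ for $l\ge1$. For large $s$, the points $z^1(s),\dots,z^d(s)$ are affinely independent and $z^0(s)=\sum_{l\ge1}\lambda_l(s)z^l(s)$, with bounded coefficients of sum one. Take a large $s$ at which $D_s$ lies in a hyperplane. That hyperplane projects onto $\R^{d-1}$, so on it $a$ is an affine function of $z$. Hence $\delta^0(s)=\sum_{l\ge1}\lambda_l(s)\delta^l(s)$, which contradicts \eqref{eq:ratio}.
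\end{proof}

\section{ODE basins and optimal transport}\label{sec:OT}

\subsection{The classification}

Sufficiency combines the monotonicity of scalar flows with the invariance of mirrors. The latter argument is that of \cite{Hoppe2026}.

\begin{proposition}\label{prop:suff}
The ODE partition of a Coxeter product is optimal at every $t>0$.
\end{proposition}

\begin{proof}
For a product law, \eqref{eq:flow} decouples into the flows of the factors. A sum of convex functions is convex, so it suffices to show that each factor has an endpoint map that is almost everywhere a convex gradient. On a line the flow preserves order, so the endpoint map is non-decreasing.

For the orbit, put the origin at its barycentre, which the group fixes. By symmetry and uniqueness, each mirror is invariant under \eqref{eq:flow}, and hence so is each open chamber. A closed chamber meets each orbit exactly once \cite[Section~1.12]{Humphreys1990}. So almost every $u$ in a chamber flows to the unique atom in its closure. That atom maximizes $u\cdot y$ over the orbit, because an atom strictly separated from $u$ by a mirror is improved by reflection. The endpoint map is therefore almost everywhere the gradient of $u\mapsto\max_yu\cdot y$.
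\end{proof}

For necessity we first remove all one-dimensional factors. If $p_0$ splits along $e$, then $P$ is a right prism: it has an edge parallel to $e$, and every edge is parallel or orthogonal to $e$. So the splitting directions form, up to sign, an orthonormal family $e_1,\dots,e_\ell$, possibly empty. Each $e_k\cdot X_0$ is independent of all remaining coordinates jointly. Hence \eqref{eq:product} holds with some law $\nu$ on $V:=\{e_1,\dots,e_\ell\}^\perp$, which we call the \emph{core} of $p_0$. We write atoms as $(\pi,y)\in\R^\ell\times V$. Then $P=\Pi\times Q$, where $\Pi$ is a box and $Q:=\conv\supp\nu$.

Let $W$ be the group generated by the reflections of $V$ that preserve $\nu$ and exchange two of its atoms. It acts trivially in the directions orthogonal to $Q$, so it acts faithfully on the atoms and is finite. No splitting direction lies in $V$, so Proposition~\ref{prop:wall} gives:
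\begin{equation}\label{eq:core}
\text{if $(\pi,y)$ and $(\pi,y')$ form a wall pair, then (M) holds and $y'\in Wy$.}
\end{equation}
If $W$ is transitive on $\supp\nu$, then $\nu$ is uniform on an orbit and $p_0$ is a Coxeter product.

The next theorem answers both parts of Problem~\ref{pb:main}, for every law, outside a finite set of noise levels.

\begin{theorem}[Classification]\label{thm:main}
For a finitely supported law $p_0$ on $\R^d$, the following are equivalent:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $p_0$ is a Coxeter product;
\item the ODE partition is optimal at every $t>0$;
\item for some atom $x_i$, the basin $B^{\rm ODE}_i(t)$ is polyhedral for infinitely many $t>0$.
\end{enumerate}
Consequently, if $p_0$ is not a Coxeter product, then for all but finitely many $t$ none of its basins is polyhedral.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:suff} and Remark~\ref{rem:convex} give (a)$\Rightarrow$(b)$\Rightarrow$(c). Assume (c), with $x_i=(\pi,y)$, and suppose that $Wy\ne\supp\nu$. Choose a closest pair of points, one in $Wy$ and one in $\supp\nu\setminus Wy$. Applying an element of $W$, we may take the first to be $y$; call the second $y'$.

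A third atom of $\nu$ in the closed diametral ball of $[y,y']$ would be at distance less than $|y-y'|$ from both endpoints. Whether or not it belongs to $Wy$, this contradicts minimality. Thus $y,y'$ is a Gabriel pair of $\nu$, and by Pythagoras' theorem $(\pi,y),(\pi,y')$ is a Gabriel pair of $p_0$. Proposition~\ref{prop:gabriel} and \eqref{eq:core} give $y'\in Wy$, a contradiction.
\end{proof}

\subsection{One basin at one noise level}

When the atom is a vertex of $P$, a single noise level already determines the shape of the hull and forces the symmetry.

\begin{theorem}[Rigidity at a fixed noise level]\label{thm:one}
Let $t>0$, and suppose that $B^{\rm ODE}_i(t)$ is polyhedral for one vertex $x_i$ of $P$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The reflection group $W$ of the core is transitive on the vertices of $Q$.
\item No atom of the core lies in the open diametral ball of an edge of $Q$.
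\item If $p_0$ is shallow, it is a Coxeter product.
\end{enumerate}
In particular, for a shallow law and any given $t>0$, the ODE partition is optimal at time $t$ if and only if $p_0$ is a Coxeter product.
\end{theorem}

\begin{proof}
Put $s_0:=1/h_t$ and $x_i=(\pi,y)$, where $\pi$ is a vertex of $\Pi$ and $y$ is a vertex of $Q$.

(a) Take an edge of $Q$ at $y$, and let $y'$ be the next atom of $\nu$ on it. Then $x_i$ and $x_j:=(\pi,y')$ are consecutive atoms on an edge of $P$. By Proposition~\ref{prop:edge} and \eqref{eq:core}, (M) holds and $y'\in Wy$. In particular $y'$ is a vertex, so it is the other end of the edge. Thus $Wy$ contains all neighbours of $y$ in the edge graph of $Q$ and, by symmetry, all neighbours of each of its points. This graph is connected, which proves (a).

(b) By (a) it suffices to treat the edge $[y,y']$ just considered. We use the coordinates of Section~\ref{sec:walls} for $x_i,x_j$; here $a_0\equiv0$. By Proposition~\ref{prop:edge}, the polyhedron $\overline{B_i(s_0)}$ has a facet in the mirror $\{a=0\}$, and its mirror image is $\overline{B_j(s_0)}$. So some ball of radius $\varepsilon>0$ centred on the mirror meets no third basin. Let $u(s)$ be the trajectory through its centre. It stays on the mirror and satisfies $|u(s)|\le Cs$. By \eqref{eq:expand}, its distance from $B_k(s)$ is at least $\varepsilon$ for all $s\ge s_0$ and $k\ne i,j$.

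Fix such a $k$ and let $\eta>0$. Suppose that, at some large $s$, $b_{kl}(u(s),s)\ge-\eta$ for all $l\ne k$. Since $b_{kl}(sx_k,s)\ge s\Delta^2/2$, the point
\[
(1-\lambda)\,u(s)+\lambda\,sx_k,\qquad \lambda:=4\eta/(s\Delta^2),
\]
has $b_{kl}\ge\eta$ for all $l\neq k$. For large $s$ it therefore lies in $\mathcal T_k(s)\subset B_k(s)$. Its distance from $u(s)$ is at most $C\eta$, with $C$ independent of $\eta$, and this is impossible if we fix $\eta<\varepsilon/C$. So for every large $s$ some $b_{kl}$ is below $-\eta$, and $q_k\le Ce^{-\eta s}$.

It follows that $z(s)$ converges and that $q_i=q_j\to\frac12$. But an atom with $|x_k|<r$ would then have $q_k/q_i=(w_k/w_i)E_k(z(s),s)\to\infty$. Hence there is no such atom. Applied to the atoms $(\pi,y'')$ with $y''\in\supp\nu$, this is (b).

(c) Suppose that an atom $y''$ of $\nu$ is not a vertex of $Q$. Then $(\pi,y'')$ is an atom of $p_0$ and not a vertex of $P$, so it lies in the open diametral ball of an edge of $\Pi\times Q$. Such an edge is the product of an edge of one factor with a vertex of the other. By projection, either $y''$ lies in the open diametral ball of an edge of $Q$, contrary to (b), or $\pi$ lies in that of an edge of $\Pi$, which is impossible for a vertex of a box. So all atoms of $\nu$ are vertices, and (a) completes the proof.

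The last assertion follows from (c), Remark~\ref{rem:convex} and Proposition~\ref{prop:suff}.
\end{proof}

\begin{corollary}[Simplices and four atoms]\label{cor:small}
Fix $t>0$ and allow arbitrary positive weights.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For $n\ge3$ affinely independent atoms, the ODE partition is optimal if and only if they form a regular simplex with equal weights. In every other case no basin is polyhedral.
\item For four atoms, the ODE partition is optimal if and only if they are collinear, or form a rectangle with product weights, or form a regular tetrahedron with equal weights.
\end{enumerate}
\end{corollary}

\begin{proof}
These laws are shallow, so by Theorem~\ref{thm:one} we only have to list the Coxeter products. (a) A simplex of dimension at least two is not a prism, so the law must be uniform on an orbit. A reflection that preserves the simplex and exchanges two vertices fixes the others, since no two edges are parallel. A transitive permutation group generated by transpositions is the full symmetric group, so the simplex is regular. Conversely, the vertices of a regular simplex form such an orbit. The last claim holds because every atom is a vertex. (b) Combine (a) with the planar list after Definition~\ref{def:cox}.
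\end{proof}

\subsection{Two classes}

For a hyperplane between two classes, no condition on the position of the atoms and no exceptional noise level is needed.

\begin{theorem}[Flat class interfaces]\label{thm:classes}
Divide the atoms into nonempty classes $K_1,K_2$, and fix $t>0$. The union of the basins $B^{\rm ODE}_k(t)$ over $x_k\in K_1$ is a half-space, up to a null set, if and only if some hyperplane $H$ strictly separates $K_1$ from $K_2$ and either the reflection in $H$ preserves $p_0$ or $p_0$ splits along the normal of $H$.
\end{theorem}

\begin{proof}
Suppose that $H$ exists, and put the origin on it. In the mirror case the two sides of $H$ are invariant, so they are the class basins up to null sets. In the split case the normal coordinate follows an order-preserving scalar flow and determines the class. This proves sufficiency.

Conversely, suppose that the basin of $K_1$ at time $s_0=1/h_t$ is a half-space $L$ up to a null set. If $x_k$ is the unique maximizer of $x\mapsto v\cdot x$ over $P$, then $Rv\in\mathcal T_k(s_0)$ for large $R$. Directions $v\in\R^d$ with a unique maximizer are dense, so we can choose one pointing into $L$ and one pointing out of it. Hence each class contains a vertex of $P$. The edge graph of $P$ is connected, so some edge carries consecutive atoms $x_i\in K_1$ and $x_j\in K_2$.

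By Proposition~\ref{prop:edge}, these form a wall pair and $\partial L=\{a=a_0(s_0)\}$. Trajectories do not cross the wall, and $a_0(s)\to0$. Therefore $\alpha_k\le0$ on $K_1$ and $\alpha_k\ge0$ on $K_2$. By Proposition~\ref{prop:wall}, (M) or (S) holds, and it remains to see that no atom lies on $H:=\{a=0\}$. Under (S) this follows from $\mu_0\{0\}=0$. Under (M), the basin of an atom on $H$ would be open and symmetric in $H=\partial L$, so it would meet both $L$ and its complement, contrary to Lemma~\ref{lem:basins}(c).
\end{proof}

\begin{remark}[What is not settled]\label{rem:limits}
By Theorems~\ref{thm:main} and~\ref{thm:one}, a law that is not a Coxeter product can have an optimal partition at only finitely many noise levels. It can have one at all only if its core has a vertex-transitive reflection group together with further atoms, all outside the open diametral balls of the edges. A regular hexagon with its centre is of this kind. We expect that no such level exists, but we have not proved it. Also, our necessity results concern finite $t$. Flow matching from an exact Gaussian \cite{Pierret2026} corresponds to $s_0=0$, where the exponentials in \eqref{eq:laplace} no longer separate the fibres.
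\end{remark}

\section{Conclusion}\label{sec:conclusion}

For atomic data, and apart from at most finitely many noise levels, the probability-flow ODE realizes optimal transport for two reasons only: independence of a coordinate and reflection symmetry. The two-atom and equilateral cases of \cite{Bozorgnia2026} are the simplest instances of these two mechanisms. One polyhedral basin is enough to force this structure, and for shallow data one vertex at one noise level is enough. It remains to remove the exceptional levels of Remark~\ref{rem:limits} and to treat general weights and positions at infinite noise.

\end{document}
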